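# Equality of Opportunity as the Optimal Policy of a Patient Society

Claude

*Autonomous unpublished manuscript*

## Abstract

A society that allocates scarce opportunities over many generations may favor disadvantaged candidates for purely payoff-maximizing reasons. We ask how far this preference should go. Our model has any number of socioeconomic classes. Success at the opportunity moves a family upward, and other mobility leaves class sizes unchanged. We prove that a society that does not discount the future has a unique optimal policy. This policy is *equality of opportunity* at every capacity, admitting the same top fraction of every class in every generation, if and only if class advantage multiplies ability. If the proportional advantage of higher classes falls with ability, the top class always receives at least its population share of seats. If it rises with ability, the top class always receives at most its share.

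With multiplicative advantage, assignment by ability remains optimal when opportunities differ in quality and ability is inherited, provided every class retains a fixed fraction of high-ability members. Its cost per generation is at most quadratic in the discount rate and the rate of net background mobility. Finally, for the two-class model of Heidari and Kleinberg, we find the exact parameter region in which optimal policies never prefer a less able disadvantaged candidate to a more able advantaged one.

## 1 Introduction

Children of advantaged families tend to reach college better prepared, and college in turn shapes the advantages of the next generation. Two principles compete in deciding who should attend. *Meritocracy* selects the candidates most likely to succeed, whatever the source of their promise. *Equality of opportunity*, in the sense of Rawls (1971) and Roemer (1998), gives equally able candidates equal access, whatever their origins. When differences in preparation are real, the second principle appears to sacrifice output.

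That appearance comes from looking at one generation. Durlauf (2008) asked for simple efficiency conditions for admission rules whose effects are inherited. Heidari and Kleinberg (2021) studied this question with two classes, uniform ability and an additive advantage. They showed that a payoff-maximizing society can prefer a lower performance threshold for the disadvantaged class.

Efficiency can therefore move a society from meritocracy toward equality of opportunity. It remains to ask whether efficiency stops short of that principle, reaches it, or goes past it. We show that all three occur, and we give simple conditions for each.

**Why a Real Handicap Can Be Irrelevant.** Suppose a candidate of ability $a$ succeeds with probability $a$ if advantaged and $wa$ if disadvantaged, where $w<1$. Success makes the family advantaged. A seat given to a disadvantaged candidate yields $(1-w)a$ less output than it would yield for an equally able advantaged one. It also produces $wa$ promotions. The output lost per promotion is thus $(1-w)/w$, whichever candidate is chosen.

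A patient society will eventually promote every family. It must then pay this amount once per family, regardless of its admission rule. The only loss it can control comes from giving seats to people of lower ability. So it should ignore the handicap entirely, beginning with the first generation.

For example, let ability be uniform on $[0,1]$, let $w=1/2$, let the classes have equal size, and let there be seats for a quarter of the population. Meritocracy never admits a disadvantaged candidate and earns $3/16$ per generation forever. Equality of opportunity starts lower, rises toward $7/32$, and overtakes every other policy.

**Summary of Results.** Theorem 1 treats any number of classes and general success probabilities. Without discounting, the decisive quantity is the ratio between the success probabilities of a higher and a lower class at equal ability.

| As ability increases, the ratio | In every generation, the optimal policy |
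|---|---|
| strictly falls | over-represents the top class |
| is constant | is exactly equality of opportunity |
| strictly rises | under-represents the top class |

The first row includes additive advantage. There we also obtain an explicit floor on the admission rate of every class in every generation. The third row reverses a familiar intuition: when privilege disproportionately helps the most able, a patient society compensates for it *more* than fully. For general success probabilities we identify the limiting admission rates, and we show that discounted optima converge to the undiscounted one.

Theorem 2 shows that the middle row is robust. It allows inherited ability, colleges of different quality and random class transitions after success. With discount factor $\gamma$ and net background mobility at rate $\varepsilon$, assignment by ability loses $O((1-\gamma+\varepsilon)^2)$ per generation.

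Theorem 3 treats two classes with discounting and general monotone background mobility. Applied to the Heidari–Kleinberg model, it shows that optimal policies never prefer a less able disadvantaged candidate to a more able advantaged one if and only if
$$\gamma\,(1+p_A-p_D)\,(1-\sigma\alpha^2/2)\le 1 .$$
Here $\alpha$ is capacity, $\sigma$ is the weight on ability, and $p_A,p_D$ are the background movement probabilities.

**Limitations and Interpretations.** Exact optimality of equality of opportunity in Theorems 1 and 2 requires no discounting and no net background mobility. Almost every family then eventually reaches the top class, and the theorems describe the best way to get there. With three or more classes, the first and third rows of the table compare the top class with the rest of society. They do not order every pair of classes in every generation. Families do not act strategically.

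### Related Work

**Comparison with Heidari and Kleinberg (2021).** Our model extends theirs. In their analysis of $p_D\ge p_A$, they state that the optimal policy never prefers a less able disadvantaged candidate, on the ground that the classes share an ability distribution. That ground is insufficient, since our classes share an ability distribution in all three rows of the table. Corollary 2 proves their statement in that regime. It also gives its exact range of validity for $p_A>p_D$, which they studied computationally.

**Equality of Opportunity and Efficiency.** Carroll (2025) characterizes resource allocation problems in which equal-opportunity choices can be reproduced by some welfarist criterion. Galanis and Veneziani (2019) find that equal-opportunity and utilitarian policies coincide in a two-group intergenerational model when circumstances act only through preferences. Phelan (2006) shows that incentives can make unequal opportunity efficient. In our setting the objective is total output, and circumstances reduce productivity. Conflicts between short-run and long-run efficient sorting appear in Bénabou (1996). Anderson (2015) extends the supermodularity condition of Becker (1973) to dynamic matching.

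**Fair Selection.** Kleinberg and Raghavan (2018) and Celis, Mehrotra and Vishnoi (2020) show that representation constraints can raise payoff when scores are multiplicatively *biased*. Our multiplicative gap is *real*, yet a patient society treats it as it would treat a measurement bias. Mouzannar et al. (2019), Acharya et al. (2022) and Pokharel et al. (2025) study the long-run effects of myopic selection rules.

**Optimal Growth.** Our undiscounted criterion and the method of measuring losses at stationary prices come from Ramsey (1928), Gale (1967) and Brock (1970). Inequality (5) below is a discrete-time relative of the Keynes–Ramsey rule and of Weitzman (1976). Pricing the capacity constraint follows Whittle (1988). Our argument combines these tools with a single-crossing property that keeps the price of a seat on one side of its stationary value at all times.

## 2 A Dynamic Model

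### Classes, Abilities, and Generations

A unit mass of families is divided into classes $1,\dots,n$, where $n\ge2$. Class $c$ has mass $\phi_c(t)$ in generation $t$, and $\phi_c(0)>0$. Each family has one member per generation, whose ability $a$ is drawn afresh and uniformly from $[0,1]$.

An admitted member of class $c$ succeeds with probability $x_c(a)$. The functions $x_c:[0,1]\to[0,1]$ are continuous and strictly increasing, with $x_1\le\dots\le x_n$. They are otherwise arbitrary, so uniformity of ability is only a normalization.

Success moves a family from class $c$ to a class $s(c)$, where $s(c)>c$ for $c<n$ and $s(n)=n$. This covers both climbing one rung and jumping to the top. All other families keep their class. Background resampling that preserves class sizes has no effect on the problem. In particular, the Heidari–Kleinberg model with $p_A=p_D$ is the case $n=2$, $x_1(a)=\sigma a$, $x_2(a)=\sigma a+\tau$.

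### Opportunities and Payoffs

There are $\alpha\in(0,1)$ seats per generation. An *allocation* at state $\phi$ consists of measurable densities of admitted candidates $z_c:[0,1]\to[0,\phi_c]$ with $\sum_c\int z_c=\alpha$. We identify allocations that agree almost everywhere. A mass $m_c=\int z_cx_c$ succeeds and moves from $c$ to $s(c)$. The payoff is $r=\sum_c m_c$. Since $\int x_c<1$, no class ever becomes empty.

A *policy* is a sequence of allocations. Given $\gamma\in(0,1]$, a policy with payoffs $r_t$ is *optimal* if
$$\liminf_{T\to\infty}\sum_{t<T}\gamma^t(r_t-r'_t)\ge0$$
for the payoffs $r'_t$ of every policy. For $\gamma<1$ this is ordinary discounted optimality.

### Thresholds and Forms of Advantage

A *threshold* allocation admits the ablest fraction $q_c$ of each class $c$. *Equality of opportunity* is the threshold policy with $q_c(t)=\alpha$ for all $c$ and $t$.

**Definition 1.** Advantage is *diminishing* if $x_{c'}/x_c$ is nonincreasing on $(0,1]$ whenever $c<c'$. It is *amplifying* if these ratios are nondecreasing. The strict versions require strict monotonicity. Advantage is *multiplicative* if the ratios are constant.

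The first two conditions are log-submodularity and log-supermodularity in class and ability.

## 3 Theoretical Analysis of the Patient Society

### Prices

For $K>0$ and $\lambda\in\mathbb R$, define
$$S_c(K,\lambda)=\int_0^1(Kx_c-\lambda)^+,\qquad D_c(K,\lambda)=\big|\{a:Kx_c(a)>\lambda\}\big| .$$
These are the surplus and the admission rate of class $c$ when its successes are worth $K$ and a seat costs $\lambda$. Both are continuous, and $\partial_\lambda S_c=-D_c$. As a function of $K$, the surplus is nondecreasing, 1-Lipschitz, unbounded, and strictly increasing where it is positive.

A *price system* is a bounded sequence $(\lambda_t,K_t)_{t\ge0}$ with $K_t(c)\ge1$, $K_t(n)=1$, and
$$K_{t-1}(c)=1+\gamma\Big[K_t(c)-1+S_{s(c)}\big(K_t(s(c)),\lambda_t\big)-S_c\big(K_t(c),\lambda_t\big)\Big].\tag{1}$$
At $t=0$ this equation defines $K_{-1}$. Its right side is nondecreasing in both $K_t(c)$ and $K_t(s(c))$. A policy *follows* the prices if it admits exactly the candidates with $K_t(c)x_c(a)>\lambda_t$.

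Put
$$\lambda^*=x_n(1-\alpha),\qquad S^*=S_n(1,\lambda^*)>0,\qquad B=\alpha\lambda^*+S^*=\int_{1-\alpha}^1x_n .$$
Every allocation has $r\le B\le\alpha$. Write $\bar S_c=S_c(\bar K_c,\lambda^*)$. A constant sequence $(\lambda^*,\bar K)$ with $\bar K_n=1$ satisfies (1) exactly when
$$(1-\gamma)(\bar K_c-1)+\gamma\bar S_c=\gamma\bar S_{s(c)}.\tag{2}$$
Working downward from class $n$, this determines a unique $\bar K_c\ge1$. Indeed, the left side is at most the right side at $\bar K_c=1$, and the properties of $S_c$ give exactly one crossing. We have $\bar S_c\le\bar S_{s(c)}\le S^*$, with equality when $\gamma=1$. Let $\bar q_c=D_c(\bar K_c,\lambda^*)$, so that $\bar q_n=\alpha$.

When $\gamma=1$, these rates are positive and obey an *equal-surplus rule*. Class $c$ faces the performance threshold $\theta_c=\lambda^*/\bar K_c$ determined by
$$\int_0^1\Big(\frac{x_c}{\theta_c}-1\Big)^+=\int_0^1\Big(\frac{x_n}{\lambda^*}-1\Big)^+ .\tag{3}$$
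This rule does not depend on the transition map $s$.

### Characterization of the Optimal Policy

**Theorem 1.** *For every $\gamma\in(0,1]$ there is a unique optimal policy, and it is a threshold policy. For $\gamma=1$, its admission rates $q_c(t)$ have the following properties.*

*(a) If advantage is multiplicative, the policy is equality of opportunity. Conversely, if equality of opportunity is optimal for every $\alpha\in(0,1)$, then advantage is multiplicative.*

*(b) If advantage is diminishing, then $q_c(t)\ge\bar q_c$ for all $c$ and $t$. In particular, $q_n(t)\ge\alpha$.*

*(c) If advantage is amplifying, then $q_n(t)\le\alpha$ for all $t$.*

*(d) If advantage is strictly diminishing or strictly amplifying, then $q_n(t)\ne\alpha$ for all $t$.*

*(e) For every form of advantage, $q_c(t)\to\bar q_c$ as $t\to\infty$. Moreover, for each $c$ and $t$, the discounted optimal rate converges to $q_c(t)$ as $\gamma\uparrow1$.*

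*Part (b) also holds for every $\gamma<1$, with $\bar q$ computed from (2).*

The proof uses five lemmas. Lemmas 1 and 2 turn payoff maximization into the minimization of a nonnegative loss. Lemma 3 constructs prices and an inequality that they obey in each generation. Lemma 4 lets us use that inequality to keep $\lambda_t$ on one side of $\lambda^*$. Lemma 5 handles the two limits. Omitted proofs are in the appendix.

Given a price system, define the *mismatch* of a policy in generation $t$ by
$$\mu_t=\sum_c\Big[\phi_c(t)S_c(K_t(c),\lambda_t)-\int z_{t,c}\,\big(K_t(c)x_c-\lambda_t\big)\Big].$$
Each summand is nonnegative, and $\mu_t=0$ exactly when the allocation follows the prices. Let $G_t(c)=\sum_{j\ge0}\big(K_t(s^j(c))-1\big)$. This is a finite sum, and $G_t(n)=0$.

**Lemma 1 (Accounting).** *For every policy and every price system,*
$$\sum_{t<T}\gamma^tr_t=\sum_{t<T}\gamma^t\big[\alpha\lambda_t+S_n(1,\lambda_t)-\mu_t\big]-\frac{G_{-1}\cdot\phi(0)}{\gamma}+\gamma^{T-1}G_{T-1}\cdot\phi(T).\tag{4}$$

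*Proof.* Summing (1) along the path $c,s(c),\dots,n$ gives
$$S_c(K_t(c),\lambda_t)=S_n(1,\lambda_t)+G_t(c)-G_{t-1}(c)/\gamma .$$
The dynamics give $\sum_cK_t(c)m_c(t)=r_t+G_t\cdot(\phi(t)-\phi(t+1))$. Substituting both into the definition of $\mu_t$ yields
$$r_t=\alpha\lambda_t+S_n(1,\lambda_t)-\mu_t-G_{t-1}\cdot\phi(t)/\gamma+G_t\cdot\phi(t+1).$$
The discounted sum telescopes. ∎

Let $\ell_t$ be the mismatch relative to the constant system $(\lambda^*,\bar K)$. The *loss* of a policy $\pi$ is $L(\pi)=\sum_t\gamma^t\ell_t$.

**Lemma 2 (Loss Minimization).** *Equality of opportunity has finite loss. If $\gamma=1$, every policy of finite loss has $\phi_n(t)\to1$. For every $\gamma$, if $L(\pi)<\infty$, then $\sum_{t<T}\gamma^t(r_t-r'_t)\to L(\pi')-L(\pi)$ for every policy $\pi'$. Hence a policy is optimal exactly when it minimizes $L$.*

Let $L_T(\phi)$ be the minimum of $\sum_{t<T}\gamma^t\ell_t$ over policies starting at $\phi$. Then $0=L_0\le L_1\le\cdots$.

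**Lemma 3 (Finite Horizons).** *For each $T\ge1$, some policy attaining $L_T(\phi(0))$ follows prices $(\lambda_t,K_t)_{t<T}$ that satisfy (1) for $1\le t<T$, with $K_t(n)=1$ and $K_{T-1}=\bar K$. Along this policy,*
$$H_t:=\alpha(\lambda_t-\lambda^*)+\sum_c\phi_c(t)\big[S_c(K_t(c),\lambda_t)-\bar S_c\big]\le0.\tag{5}$$
*Moreover, $0<\lambda_t\le1$ and $1\le K_t(c)\le M$, where $M$ does not depend on $T$.*

*Proof.* Drop the capacity constraints for the moment. The feasible sequences $(z_t)_{t<T}$ then form a convex, weak-* compact set. The seat totals $A_t=\sum_c\int z_{t,c}$ and the losses $\ell_t$ are continuous affine functions on it. Every vector of seat totals in $[0,1]^T$ is attainable. So the minimum loss is attained and is a finite convex function of that vector. It has a subgradient at the interior point $(\alpha,\dots,\alpha)$.

Consequently, there are numbers $\lambda_t$ such that a constrained minimizer also maximizes
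$$\sum_{t<T}\gamma^t\big[-\ell_t+(\lambda_t-\lambda^*)(\alpha-A_t)\big]$$
without capacity constraints. The bracket equals
$$\alpha(\lambda_t-\lambda^*)+\sum_c\Big[\int z_{t,c}(\bar K_cx_c-\lambda_t)-\phi_c(t)\bar S_c\Big].$$
By backward induction, the unconstrained value from state $\phi$ at time $t$ is $U_t\cdot\phi$, where $U_T=0$ and
$$K_t(c)=\bar K_c+\gamma\big[U_{t+1}(s(c))-U_{t+1}(c)\big],$$
$$U_t(c)=\alpha(\lambda_t-\lambda^*)+S_c(K_t(c),\lambda_t)-\bar S_c+\gamma U_{t+1}(c).$$
Subtracting the last equation at $c$ from the same equation at $s(c)$, and using (2), gives (1). Since $x_c\le x_{s(c)}$, monotonicity of (1) gives $K_t\ge1$ by backward induction. Ties therefore have measure zero, and the maximizer follows these prices.

For every state $\phi$ we have $U_t\cdot\phi\ge-L_{T-t}(\phi)$, because the added terms vanish when capacity is met. Equality holds at $\phi(t)$, since the tail of our policy meets capacity and attains the unconstrained value. Apply the equality at time $t$ and the inequality at time $t+1$, both to the *same* state $\phi(t)$:
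$$H_t=U_t\cdot\phi(t)-\gamma U_{t+1}\cdot\phi(t)\le-L_{T-t}(\phi(t))+\gamma L_{T-t-1}(\phi(t))\le0 .$$

A price $\lambda_t\le0$ would admit almost everyone, so $\lambda_t>0$. Inequality (5) gives $\alpha\lambda_t\le\alpha\lambda^*+S^*\le\alpha$.

Finally, set $M_n=1$ and choose $M_c\ge\bar K_c$, in decreasing order of $c$, so that $S_c(M_c,1)\ge M_{s(c)}$. If $K_t(c)\le M_c$ for all $c$, monotonicity of (1) gives, for $c<n$,
$$K_{t-1}(c)\le1+\gamma\big[M_c-1+M_{s(c)}-S_c(M_c,1)\big]\le M_c .$$
Take $M=\max_cM_c$. ∎

Write $E_c(\lambda)=S_c(\bar K_c,\lambda)-\bar S_c$.

**Lemma 4 (Single Crossing).** *If advantage is diminishing and $\gamma\le1$, let $I=(-\infty,\lambda^*]$; then $\bar q_c\le\alpha$ for all $c$. If advantage is amplifying and $\gamma=1$, let $I=[\lambda^*,\infty)$; then $\bar q_c\ge\alpha$ for all $c$. In either case:*

*(i) $E_c\le E_{s(c)}$ on $I$;*

*(ii) $\alpha(\lambda-\lambda^*)+\sum_c\phi_cE_c(\lambda)>0$ for every $\lambda\notin I$ and every state with $\phi_n>0$.*

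*Proof.* Fix $c<n$. Write $s=s(c)$, $y_c=\bar K_cx_c$ and $d_c(\lambda)=D_c(\bar K_c,\lambda)$. The function $E_s-E_c$ vanishes at $\lambda^*$ and has derivative $d_c-d_s$.

Suppose advantage is diminishing, so that $y_c/y_s$ is nondecreasing. We claim that $d_c\le d_s$ on $(-\infty,\lambda^*]$. Otherwise there are $\lambda\le\lambda^*$ and $a_0\in(0,1)$ with $y_c(a_0)>\lambda\ge y_s(a_0)$. Then $y_c>y_s$ on $[a_0,1]$, while $y_s\le\lambda^*$ on $[0,a_0]$. If $\bar S_s>0$, this gives $\bar S_c>\bar S_s$, contradicting (2). If $\bar S_s=0$, then $\gamma<1$ and (2) gives $\bar K_c=1$. Hence $y_c\le y_s$, again a contradiction. The claim gives (i), and also $\bar q_c\le\bar q_s\le\dots\le\alpha$.

Suppose advantage is amplifying and $\gamma=1$. Then $\bar S_c=\bar S_s>0$. The same argument with $c$ and $s$ exchanged gives $\bar q_c\ge\bar q_s\ge\dots\ge\alpha$. If $d_s(\lambda)>d_c(\lambda)$ at some $\lambda$, choose $a_0\in(0,1)$ with $y_s(a_0)>\lambda\ge y_c(a_0)$. Then $y_s>y_c$ on $[a_0,1]$, so $d_s\ge d_c$ on $[\lambda,\infty)$. Thus $E_s-E_c$ is first nondecreasing and then nonincreasing. It vanishes at $\lambda^*$ and for all large $\lambda$, which proves (i).

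The expression in (ii) vanishes at $\lambda^*$ and has derivative $\alpha-\sum_c\phi_cd_c(\lambda)$. In the first case, every $\lambda>\lambda^*$ has $d_c(\lambda)\le\alpha$ and $d_n(\lambda)<\alpha$, so the derivative is positive there. In the second case it is likewise negative for $\lambda<\lambda^*$. ∎

**Lemma 5 (Limits).** *Suppose that for each $\gamma\in(0,1]$ the optimal policy is unique and follows a price system. Then Theorem 1(e) holds.*

**Proof of Theorem 1.** *Existence and uniqueness.* Let $T\to\infty$ in Lemma 3, along a subsequence on which every $\lambda_t$ and $K_t$ converges. By continuity, the limit is a price system. The policy $\pi$ that follows it meets capacity and satisfies (5). Each finite partial sum of its loss is at most $\sup_TL_T(\phi(0))\le\inf L$. By Lemma 2, $\pi$ is optimal.

Let $\pi'$ also be optimal, and apply (4) to both policies with the limiting prices. The terminal terms tend to zero, because either $\gamma<1$ or both populations converge to class $n$. The payoff difference tends to zero by Lemma 2. So $\pi'$ has zero mismatch in every generation, and $\pi'=\pi$. Lemma 5 now gives (e).

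*Parts (b) and (c).* For the finite-horizon prices, we prove by backward induction that
$$K_t\ge\bar K\quad\text{and}\quad\lambda_t\in I.\tag{6}$$
We start from $K_{T-1}=\bar K$. If $K_t\ge\bar K$, then
$$0\ge H_t\ge\alpha(\lambda_t-\lambda^*)+\sum_c\phi_c(t)E_c(\lambda_t),$$
so $\lambda_t\in I$ by Lemma 4(ii). Monotonicity of (1), equation (2) and Lemma 4(i) then give
$$K_{t-1}(c)\ge\bar K_c+\gamma\big[E_{s(c)}(\lambda_t)-E_c(\lambda_t)\big]\ge\bar K_c .$$
This proves (6), which passes to the limit. With diminishing advantage it gives $q_c(t)=D_c(K_t(c),\lambda_t)\ge\bar q_c$. With amplifying advantage it gives $q_n(t)=D_n(1,\lambda_t)\le\alpha$.

*Part (d).* If $\bar q_c=\alpha$ for some $c<n$, then $\bar K_cx_c$ and $x_n$ both equal $\lambda^*$ at $1-\alpha$. Strict monotonicity of their ratio would give $\bar S_c\ne S^*$, which is false. So by Lemma 4, the rates $\bar q_c$ for $c<n$ all lie strictly on the same side of $\alpha$.

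If $\lambda_t=\lambda^*$, then (5) and (6) force $K_t=\bar K$. The policy would then fill $\sum_c\phi_c(t)\bar q_c\ne\alpha$ seats. Hence $\lambda_t\ne\lambda^*$, and $q_n(t)\ne\alpha$.

*Part (a).* Multiplicative advantage is both diminishing and amplifying, so $\bar q_c=\alpha$ for all $c$. Part (b) and the capacity constraint give $q_c(t)=\alpha$.

Conversely, suppose equality of opportunity is optimal for every $\alpha$. Then $\bar q_c=\alpha$ by (e). Put $X_c(u)=\int_u^1x_c$. Equation (3) gives $X_c(u)/x_c(u)=X_n(u)/x_n(u)$ for all $u\in(0,1)$. Thus $\log X_c$ and $\log X_n$ have the same derivative, and $x_c$ is a constant multiple of $x_n$. ∎

**Insights from the Analysis.** For additive advantage, the floor in part (b) takes a simple form.

**Corollary 1 (A Square-Root Law).** *Let $\gamma=1$ and $x_c(a)=\sigma a+\tau_c$, with $\sigma>0$ and $0\le\tau_1<\dots<\tau_n\le1-\sigma$. In every generation,*
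$$q_c(t)\ \ge\ \alpha\sqrt{x_c(1-\alpha)/x_n(1-\alpha)} .$$

*Proof.* Advantage is diminishing, so $0<\bar q_c\le\alpha$. Equation (3) reads $\bar q_c^2/x_c(1-\bar q_c)=\alpha^2/x_n(1-\alpha)$. Now use $x_c(1-\bar q_c)\ge x_c(1-\alpha)$ and part (b). ∎

So a class that performs half as well as the top class at ability $1-\alpha$ always receives over 70% of its population share of seats.

The floor can also be high under discounting. Take $x_1(a)=0.8a$, $x_2(a)=a$, $\alpha=0.4$ and $\gamma=0.9$. Equation (2) gives $\bar q_1>0.36$. The disadvantaged admission rate therefore lies between $0.36$ and $0.40$ in every generation, from every initial state.

## 4 Inherited Ability and Opportunities of Unequal Quality

We now keep advantage multiplicative and relax most of the other assumptions.

**Opportunities.** Each person is assigned a position $u\in[0,1]$ of quality $y(u)\in[0,1]$. The function $y$ is nondecreasing, vanishes on $[0,1-\alpha]$, and is at least $y_0>0$ on $(1-\alpha,1]$. The success probability is $w_cf(a)y(u)$. Here $f:[0,1]\to[0,1]$ is strictly increasing, and $0<w_c<w_n\le1$ for $c<n$.

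**Mobility.** Success moves a family according to a stochastic matrix $Q$, under which class $n$ is absorbing and reachable from every class. Let $\psi(t)$ be the resulting class distribution. The next generation has
$$\phi(t+1)=(1-\varepsilon)\psi(t)+\varepsilon P(\psi(t)),$$
where $\varepsilon\in[0,1]$ and $P$ is a fixed Lipschitz map of the simplex to itself. This permits net downward mobility.

**Inheritance.** A *history* is a sequence of joint distributions of $(a,c,u)$ whose class marginals start from $\phi(0)$ and follow these dynamics. In each generation, $a$ and $u$ must each be uniform. We also require
$$\Pr[a\ge1-\alpha/2\mid c]\ge p$$
for every nonempty class, where $p>0$ is fixed. Beyond this, the relation between ability and class is arbitrary and may depend on all earlier decisions.

A history has *equality of opportunity* if $u=a$ in every generation. The *misallocation of talent* in a history is
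$$\Delta_t=\int_0^1fy-\mathbb E_t[f(a)y(u)] .$$
It lies in $[0,1]$ by the rearrangement inequality. For $\gamma<1$, write $\langle v\rangle=(1-\gamma)\sum_t\gamma^tv_t$ for the per-generation average of a sequence.

**Theorem 2.** *Let $r^E_t$ be the payoffs of a history with equality of opportunity. Let $r_t$ and $\Delta_t$ belong to any history.*

*(a) If $\varepsilon=0$, then*
$$\lim_{T\to\infty}\sum_{t<T}(r^E_t-r_t)=w_n\sum_{t\ge0}\Delta_t\in[0,\infty].$$

*(b) There is a constant $C$, independent of $\gamma$, $\varepsilon$, $\phi(0)$ and the two histories, such that for all $\gamma\in(0,1)$,*
$$\langle r\rangle-\langle r^E\rangle\le C(1-\gamma+\varepsilon)^2-\tfrac12w_n\langle\Delta\rangle .$$

By part (b), equality of opportunity loses at most a second-order amount. Any history that does at least as well must itself have second-order misallocation of talent.

*Proof.* Let $G(c)$ be the expected sum of $w_n/w_j-1$ over the classes $j$ visited by the chain $Q$ started at $c$, counted with multiplicity. Then $G$ is finite, $G(n)=0$, $G(c)>0$ for $c<n$, and $(G-QG)(c)=w_n/w_c-1$. Put $\Phi_t=G\cdot\phi(t)$ and $\Psi_t=G\cdot\psi(t)$. We obtain
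$$\Phi_t-\Psi_t=\mathbb E_t\big[(w_n-w_c)f(a)y(u)\big]\ge0,\qquad r_t=w_n\!\int_0^1fy-w_n\Delta_t-(\Phi_t-\Psi_t).\tag{7}$$

We next show that disadvantage must shrink unless talent is misallocated. Let $a_1=1-\alpha/2$ and $N_t=\Pr_t[a\ge a_1,\ u\le1-\alpha]$. The function $y-y_0\mathbf 1_{(1-\alpha,1]}$ is nondecreasing, and $a$ and $u$ have the same distribution. Rearrangement therefore gives
$$\Delta_t\ge y_0\,\mathbb E_t\Big[\big(f(a)-f(1-\alpha)\big)\big(\mathbf 1_{a>1-\alpha}-\mathbf 1_{u>1-\alpha}\big)\Big]\ge y_0\big(f(a_1)-f(1-\alpha)\big)N_t .$$
At least $p(1-\phi_n(t))-N_t$ people outside class $n$ have both $a\ge a_1$ and $u>1-\alpha$. Hence
$$\Phi_t-\Psi_t\ge y_0f(a_1)\min_{c<n}(w_n-w_c)\,\big[p(1-\phi_n(t))-N_t\big].$$
Since $\Phi_t\le(1-\phi_n(t))\max G$, there is a constant $C_0$ with
$$\Phi_t\le C_0(\Phi_t-\Psi_t+\Delta_t).\tag{8}$$

For (a), we have $\Psi_t=\Phi_{t+1}$. So (7) gives
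$$\sum_{t<T}(r^E_t-r_t)=w_n\sum_{t<T}\Delta_t+\Phi^E_T-\Phi_T .$$
If $\sum\Delta_t=\infty$, the claim follows because $\Phi$ is bounded. Otherwise, summing (8) shows that $\Phi_T\to0$. The same holds for $\Phi^E_T$.

For (b), put $\zeta=1-\gamma+\varepsilon$ and $\rho(\psi)=G\cdot(P(\psi)-\psi)$. Let $\rho^*$ be the value of $\rho$ when everyone is in class $n$. Since $P$ is Lipschitz and $G$ is positive outside class $n$, we have $\rho(\psi(t))=\rho^*+O(\Psi_t)$. Averaging the identity $\Phi_{t+1}=\Psi_t+\varepsilon\rho(\psi(t))$ gives
$$\langle\Phi-\Psi\rangle=(1-\gamma)\Phi_0+\gamma\varepsilon\rho^*+O(\zeta\langle\Psi\rangle).\tag{9}$$
In particular, $\langle\Phi-\Psi\rangle=O(\zeta)$. Then (8) gives $\langle\Psi\rangle\le\langle\Phi\rangle=O(\zeta+\langle\Delta\rangle)$.

The first two terms on the right of (9) are the same for both histories. So (7) yields
$$\langle r\rangle-\langle r^E\rangle\le-w_n\langle\Delta\rangle+C_1\big(\zeta^2+\zeta\langle\Delta\rangle\big)$$
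for a constant $C_1$. Finally, $C_1\zeta\langle\Delta\rangle\le C_1^2\zeta^2/(2w_n)+\frac12w_n\langle\Delta\rangle^2$, and $\langle\Delta\rangle\le1$. ∎

## 5 Two Classes with General Background Mobility

We return to the model of Section 2, with two classes $D$ and $A$ and with $\gamma<1$. Let $\phi$ now denote the mass of $D$, and let $\psi=\phi-m_D$ be its mass after admissions. The next generation begins at $F(\psi)$, where $F:[0,1]\to[0,1]$ is nondecreasing and continuously differentiable. The resulting problem need not be concave.

Assume $x_D(1-\alpha)<x_A(1-\alpha)$, and define
$$g=\frac{x_A(1-\alpha)}{x_D(1-\alpha)}-1,\qquad\eta=\int_{1-\alpha}^1\big[(1+g)x_D-x_A\big],\qquad b(\psi)=g-\gamma(g-\eta)F'(\psi).$$
At a state $\phi\in(0,1)$, a threshold allocation *overshoots* if $q_D>\alpha$ and *undershoots* if $q_D<\alpha$. Overshooting means that some admitted members of $D$ are less able than some rejected members of $A$.

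**Theorem 3.** *Optimal policies exist and use threshold allocations. Moreover:*

*(a) If $b\ge0$ on $[0,1]$, they never overshoot.*

*(b) If $b\le0$ on $[0,1]$, they never undershoot.*

*(c) If $\eta\ge0$, $F$ is convex, and $F(\psi)\le\psi$ for all $\psi$, they never overshoot.*

*(d) If $F(0)=0$ and $b(0)<0$, there are arbitrarily small states $\phi>0$ at which every optimal allocation overshoots.*

When $F$ is affine, $b$ is a single number. Its sign then places the optimal policy on one side of equality of opportunity at every state, and $b=0$ makes the two coincide.

*Proof of the first assertion, (a) and (b).* The value function $V$ is nonincreasing. To see this, let $\phi'<\phi$ and imitate an allocation $z$ at $\phi$ by
$$z'_D=(\phi'/\phi)z_D,\qquad z'_A=z_A+(1-\phi'/\phi)z_D .$$
This earns at least as much and gives $\psi'\le\psi$, so the imitation can continue forever.

Replacing a non-threshold allocation by the threshold allocation with the same seat counts strictly raises $r$ and weakly lowers $\psi$. Hence only threshold allocations can be optimal. They are parametrized by the number of seats given to $D$, which ranges over a compact interval that varies continuously with $\phi$. The usual contraction argument then shows that $V$ is continuous and that optimal policies exist.

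Let $\mu$ be the mismatch of an allocation at the prices $\lambda^*$, $K(D)=1+g$, $K(A)=1$. It vanishes exactly at equality of opportunity. Since $S_D(1+g,\lambda^*)=S^*+\eta$, expanding $\mu$ gives
$$r=B-\mu-(g-\eta)\phi+g\psi.\tag{10}$$
Up to a constant depending on the initial state, the total payoff is therefore
$$\sum_t\gamma^t\big[\beta(\psi_t)-\mu_t\big],\qquad\text{where }\beta(\psi)=g\psi-\gamma(g-\eta)F(\psi)\text{ and }\beta'=b.\tag{11}$$

Let $h=\int_{1-\alpha}^1x_D\le\alpha$, so that equality of opportunity gives $\psi=(1-h)\phi$. Any threshold allocation gives $D$ at most $(1-\phi)(1-\alpha)$ fewer seats than equality of opportunity does. It therefore has
$$\psi\le(1-h)\phi+(1-\phi)(1-\alpha)\le1-h .$$

We can *track* a threshold allocation at $\phi$ from any other state $\phi'$. If $\phi'\ge\phi$, regard the population at $\phi'$ as a mixture of the population at $\phi$ and a population consisting entirely of $D$. Use the given allocation on the first part and equality of opportunity on the second. Then $\mu'\le\mu$. Also $\psi'\ge\psi$, because $\psi'$ is a convex combination of $\psi$ and $1-h$. If $\phi'\le\phi$, mix with a population consisting entirely of $A$ instead. This gives $\mu'\le\mu$ and $\psi'\le\psi$.

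Now suppose $b\ge0$ and an optimal policy overshoots in its first generation. Use equality of opportunity in that generation, and track the original policy afterward. Since $F$ is nondecreasing, $\psi'_t\ge\psi_t$ and $\mu'_t\le\mu_t$ for all $t$. Also $\mu'_0=0<\mu_0$. This strictly increases (11), a contradiction. Tails of optimal policies are optimal, so (a) follows. The proof of (b) is the same with $\psi'_t\le\psi_t$. ∎

Parts (c) and (d) are proved in the appendix.

The Heidari–Kleinberg model has $x_D(a)=\sigma a$ and $x_A(a)=\sigma a+\tau$, with $\sigma,\tau>0$ and $\sigma+\tau\le1$. Its background mobility simplifies to $F(\psi)=\psi+\delta\psi(1-\psi)$, where $\delta=p_A-p_D\in[-1,1]$.

**Corollary 2.** *In the Heidari–Kleinberg model, no optimal allocation overshoots at any state if and only if*
$$\gamma\,(1+p_A-p_D)\,(1-\sigma\alpha^2/2)\le1 .$$

*Proof.* Here $g=\tau/(\sigma(1-\alpha))$ and $\eta=g\sigma\alpha^2/2$. Therefore
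$$b(\psi)=g\Big[1-\gamma\big(1+\delta(1-2\psi)\big)\big(1-\sigma\alpha^2/2\big)\Big].$$
If $\delta\le0$, the stated inequality holds automatically, and Theorem 3(c) applies. If $\delta>0$, then $b$ is smallest at $0$, and the inequality says that $b(0)\ge0$. Apply parts (a) and (d). ∎

The size $\tau$ of the advantage does not enter the criterion. The criterion fails, for example, when $\gamma=0.9$, $p_A-p_D=0.2$, $\sigma=1/2$ and $\alpha=1/4$.

## 6 Discussion and Future Directions

**Insights and Implications.** In our model, a conflict between efficiency and equality of opportunity needs one of three sources: discounting, net background mobility, or an advantage that is not proportional to performance. A performance gap alone, however large, does not create one. When the three sources are absent, weighting generations equally leads society to treat classes equally. In the model of Section 2, the resulting rule needs only each candidate's rank within their own class.

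**Open Questions.** We do not know whether Theorem 3 has an analogue for many classes with substantial downward mobility. It would also be useful to know when admission rates are ordered across all classes in every generation. Finally, equality of opportunity removes the admissions return to class advantage, which may change what parents invest. A model combining that response with the dynamics studied here would test how far our conclusions extend.

## Appendix: Omitted Proofs

**Proof of Lemma 2.** Let $\bar G$ be the vector $G_t$ of the constant price system. Equation (4) becomes
$$\sum_{t<T}\gamma^t(B-r_t)=\sum_{t<T}\gamma^t\ell_t+\bar G\cdot\phi(0)/\gamma-\gamma^{T-1}\bar G\cdot\phi(T).\tag{12}$$
For $\gamma<1$, the lemma follows at once. Let $\gamma=1$.

Under equality of opportunity, a family outside class $n$ moves up in each generation with probability at least $\int_{1-\alpha}^1x_1>0$. It needs at most $n-1$ moves, so $\sum_t(1-\phi_n(t))<\infty$. Since $B-r_t\le1-\phi_n(t)$, equation (12) shows that the loss is finite.

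For any policy and any $c<n$, we have $\ell_t\ge\phi_c(t)S^*-\bar K_cm_c(t)$. Each family leaves class $c$ at most once, so $\sum_tm_c(t)\le1$. Finite loss therefore implies $\sum_t\phi_c(t)<\infty$, and hence $\phi_n(t)\to1$.

The last term of (12) is thus bounded for every policy and tends to zero for policies of finite loss. Subtracting (12) for two policies completes the proof. ∎

**Proof of Lemma 5.** Let $\gamma=1$. By Lemma 2, $\phi_n(t)\to1$. Hence $q_n(t)\to\alpha$ and $\lambda_t\to\lambda^*$.

We show that $K_t(c)\to\bar K_c$ by downward induction on $c$. If this holds for $s(c)$, then (1) gives
$$K_{t-1}(c)=R(K_t(c))+o(1),\qquad R(K)=K+S^*-S_c(K,\lambda^*).$$
The map $R$ is continuous and nondecreasing, and the sequence is bounded. Its upper and lower limits are therefore fixed points of $R$. The only fixed point is $\bar K_c$. Continuity of $D_c$ gives $q_c(t)\to\bar q_c$.

Now let $\gamma\uparrow1$, and use superscripts to show dependence on $\gamma$. Since $\bar S^\gamma_c\le S^*$, we have $1\le\bar K^\gamma_c\le\bar K^1_c$. Every limit point of $\bar K^\gamma$ solves (2) at $\gamma=1$, so $\bar K^\gamma\to\bar K^1$.

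Take any sequence $\gamma\uparrow1$ along which all admission rates of the optimal policies $\pi^\gamma$ converge. The limits define a feasible threshold policy $\pi^\circ$. For each $T$,
$$\sum_{t<T}\ell^1_t(\pi^\circ)=\lim\sum_{t<T}\gamma^t\ell^\gamma_t(\pi^\gamma)\le\lim L^\gamma(\pi^1)=L^1(\pi^1).$$
The last equality follows from (12) and monotone convergence, since $B-r_t\ge0$. So $\pi^\circ$ minimizes $L^1$ and equals $\pi^1$. The rates lie in a compact product space, so this proves convergence. ∎

In the remaining proofs, let $W(\psi)=\gamma V(F(\psi))$. By (10), an optimal allocation at $\phi$ maximizes $g\psi+W(\psi)-\mu$.

**Proof of Theorem 3(c).** Mixing two populations and their allocations mixes $r$ and $\psi$ linearly. Since $F$ is convex and nondecreasing, mixing and imitation show that the Bellman operator preserves concave nonincreasing functions. Hence $V$ and $W$ are concave.

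Fix $\phi\in(0,1)$. Let $r^E$ and $\psi^E=(1-h)\phi$ be the outcome of equality of opportunity. We have $V(\phi)\ge r^E+W(\psi^E)$. Since $F(\phi)\le\phi$, we also have $W(\phi)\ge\gamma V(\phi)$. Using $(1-\gamma)V\le B$ and (10),
$$W(\psi^E)-W(\phi)\le(1-\gamma)V(\phi)-r^E\le B-r^E=g(\phi-\psi^E)-\eta\phi\le g(\phi-\psi^E).$$
So the concave function $g\psi+W(\psi)$ is at least as large at $\phi$ as at $\psi^E<\phi$. It is therefore nondecreasing on $[0,\psi^E]$. An overshooting allocation has $\psi<\psi^E$ and $\mu>0$, so it is strictly worse than equality of opportunity. ∎

**Proof of Theorem 3(d).** Put $\nu=\gamma F'(0)$. The hypothesis $b(0)<0$ says that $\nu(g-\eta)>g$, so $\nu>0$. Since $F(0)=0$, we have $V(0)=B+W(0)$. Define
$$k^*=\liminf_{\psi\downarrow0}\frac{W(0)-W(\psi)}{\psi}\in[0,\infty],\qquad\Lambda(k)=S^*+k-S_D(1+k,\lambda^*).$$

*Step 1: $k^*>g$.* Let $k=0$ or $0<k<k^*$. Then $W(0)-W(\psi)\ge k\psi$ for all small $\psi$. Every allocation satisfies $B-r\ge\phi S^*-\int z_D(x_D-\lambda^*)$. For small $\phi$, it follows that
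$$V(0)-V(\phi)\ge\phi S^*+k\phi-\int z_D\big((1+k)x_D-\lambda^*\big)\ge\phi\Lambda(k),$$
where $z$ is an optimal allocation. Substituting $\phi=F(\psi)$ gives $k^*\ge\nu\Lambda(k)$.

If $k^*\le g$, continuity gives $k^*\ge\nu\Lambda(k^*)$. But $\nu\Lambda(k)-k$ is concave. It is positive at $0$, because $S_D(1,\lambda^*)<S^*$. It is positive at $g$, because $\Lambda(g)=g-\eta$. So it is positive throughout $[0,g]$, a contradiction.

*Step 2: finding a state.* Let $N(\psi)=W(0)-W(\psi)-g\psi$. Optimal allocations minimize $\mu+N(\psi)$. By Step 1, there are $\xi>0$ and $\hat\psi\in(0,1)$ with $N(\psi)\ge2\xi\psi$ on $[0,\hat\psi]$.

For small $\psi_0>0$, let $\psi_1$ minimize $N(\psi)-\xi\psi$ on $[\psi_0,\hat\psi]$. Then $\xi\psi_1\le N(\psi_0)$, so $\psi_1\to0$ as $\psi_0\to0$. Fix $\psi_0$ small enough that $\psi_1<(1-h)\hat\psi$. For small $u>0$, consider the state $\phi=(\psi_1+u)/(1-h)<\hat\psi$.

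A threshold allocation that does not overshoot has $\psi\in[\psi_1+u,\phi]$. By the choice of $\psi_1$, it has $\mu+N(\psi)\ge N(\psi_1)+\xi u$.

On the other hand, raising $q_D$ above $\alpha$ by $O(u)$ reaches $\psi=\psi_1$. This moves both ability cutoffs by $O(u)$ from $1-\alpha$. The continuous functions $(1+g)x_D-\lambda^*$ and $x_A-\lambda^*$ vanish at $1-\alpha$, so this allocation has $\mu=o(u)$. For small $u$, it beats every threshold allocation that does not overshoot. Since $\psi_1$ and $u$ can be taken arbitrarily small, so can $\phi$. ∎
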